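# A Short Analysis of Speed Scaling on Parallel Servers with MapReduce Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs made of map and reduce tasks arrive online at $K$ servers with tunable speeds and power function $s^\alpha$, $\alpha>1$. The reduce tasks of a job must wait for all of its map tasks. For task flow time plus energy, Vaze and Nair bound the competitive ratio of their algorithm by $(2-1/K)^\alpha(2\beta+2\alpha)+o(1)$ under a many tasks scaling, where $\beta$ is the size of the largest task divided by that of the smallest reduce task. For the same algorithm and scaling, we give a short, self-contained proof of the stronger bound $(2+o(1))\beta$, using one potential function that has no jumps. We also give short proofs of their job based bound (all jobs at time $0$, many jobs scaling) and of their $\beta$-free single server bound (equally many reduce tasks per job). An example shows that the multi-server version of the $\beta$-free bound fails for large $K$.

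## I. Introduction

In systems such as MapReduce [2], a job runs in two stages, and its reduce tasks cannot start while any of its map tasks is unfinished. If server speeds are tunable, the scheduler must also trade delay against energy. A standard objective is flow time plus energy [3], and an online algorithm is judged by its competitive ratio against the offline optimum $\mathsf{OPT}$.

Without precedence constraints, the shortest remaining processing time (SRPT) rule works well when the power is matched to the queue length. On one server it is $3$-competitive by Bansal, Chan and Pruhs [4], and $2$-competitive with a slightly different speed rule [5]. Vaze and Nair [6] extended this analysis to multiple servers. With precedence constraints, offline problems under an energy budget are studied in [7], [8].

The closest work is that of Vaze and Nair [1], whose model and algorithms we use. Their main online result, [1, Theorem 8], is the ratio
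$$(2-1/K)^\alpha\bigl(2\beta+2+2(\alpha-1)\bigr)+o(1)\tag{1}$$
for task flow time plus energy on $K$ servers, under a many tasks scaling. Their proof first replaces $\mathsf{OPT}$ by a multi-server SRPT schedule, a step that rests on a speed augmentation theorem [9]. It then combines three potential functions. The drifts of two are taken from [6], and the third needs both a drift bound and a bound on its jumps. We know of no other proof.

Our results concern the algorithms of [1], without modification.

1. For job flow time, with all jobs available at time $0$ and under the many jobs scaling, the ratio is at most $2+o(1)$ (Theorem 1). This implies [1, Theorem 5].
2. For task flow time, with online arrivals, power $s^\alpha$ and the many tasks scaling, the ratio is at most $(2+o(1))\beta$. It is at most $2\beta+o(1)$ if $K=1$ or $\beta$ is bounded (Theorem 2). This is our **main result**, and it implies (1) for all $K$, $\beta$ and $\alpha>1$.
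3. On one server with power $s^\alpha$, when all jobs have equally many reduce tasks, we recover the $\beta$-free bound of [1, Section V-A] for $\alpha<2$ and obtain a finite bound for every $\alpha>1$ (Theorem 3). The multi-server bound of [1, Section V-B] fails for large $K$.

The main difficulty is that a short reduce task may be blocked, so that the algorithm does not run the shortest tasks. However, a blocked task still has its original size. We therefore let the potential function distinguish sizes only below that of the smallest reduce task, and treat a longer task as a task of that size with proportionally larger weight. On this scale the algorithm always works on the shortest tasks, and the weights cost a factor $\beta$. Using $K$ servers adds an error proportional to the total work, which the many tasks scaling makes negligible.

Several ingredients are not ours. The potential is a weighted form of the one in [4], and the factor $2$ arises as in [5]. Multi-server SRPT is compared with one pooled server in, for example, [10]. Charging separately for the times when a server idles is also standard [11]. The only outside result that we need is the optimality of SRPT on one server [12], and we include its proof.

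## II. System Model

There are $\mathsf J$ jobs, each with an arrival time and finitely many map and reduce tasks of positive size. A task or job is *outstanding* from its arrival until its completion. An outstanding reduce task is *caged* while its job has an unfinished map task. All other outstanding tasks are *free*, and only free tasks may run.

There are $K$ identical servers. Preemption and migration are allowed, but a task uses at most one server at a time. A server at speed $s$ draws power $P(s)$, and an idle server draws none. Ties are broken in a fixed order. The cost of a schedule is
$$C=\int\Bigl(n(t)+\sum_{k=1}^K P(s_k(t))\Bigr)dt,$$
where $n(t)$ counts outstanding jobs in Section III and outstanding tasks in Sections IV and V.

We write $C^A$ and $C^{\mathsf{OPT}}$ for the costs of the algorithm and of $\mathsf{OPT}$. For $\mathsf{OPT}$, the count is $\tilde n$, the total speed is $\tilde S=\sum_k\tilde s_k$, and the total power is $\tilde P=\sum_kP(\tilde s_k)$. Let $V$ be the total size of all tasks, $W$ the largest task size, $w_{\max}$ the largest total size of a job, and $r_{\max}$ the largest number of reduce tasks in a job.

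In Section III, $P$ is any differentiable, strictly increasing, convex function with $P(0)=0$. Elsewhere $P(s)=s^\alpha$ with $\alpha>1$, and $\gamma=1-1/\alpha$.

Put $\Delta(x)=P'(P^{-1}(x))$ and $\psi(x)=x/P^{-1}(x)$, so that $\psi(x)=x^\gamma$ when $P(s)=s^\alpha$. By convexity, $\psi$ is nondecreasing and $\psi\le\Delta$. Moreover, $\psi(x)s$ is at most $x$ if $s\le P^{-1}(x)$, and at most $P(s)$ otherwise. Taking $x=\tilde n/K>0$ and summing over the servers gives
$$\tilde n+\tilde P\ \ge\ \psi(\tilde n/K)\,\tilde S.\tag{2}$$
We also use Young's inequality,
$$\alpha x^\gamma s\le(\alpha-1)x+s^\alpha\qquad(x,s\ge0).\tag{3}$$

Asymptotic statements refer to a sequence of inputs, with $P$ fixed, under one of the following scalings.

**Assumption 1 (many jobs).** $Kw_{\max}\Delta(\mathsf J/K)=o(V)$.

**Assumption 2 (many tasks).** $\varepsilon:=\mathsf JKWr_{\max}^\gamma/V\to0$.

Both come from [1, Assumption 4]. There the second has $K^2$ in place of $K$, which is a stronger requirement.

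## III. Job Based Flow Time

In this section all jobs arrive at time $0$.

**Algorithm (job-SRPT [1]).** While $n\ge K$, run the shortest free task of each of the $K$ jobs with the least remaining work, at speed $P^{-1}(n/K)$. Once $n<K$, run the shortest free task of every job and give the spare servers to the shortest other free tasks, all at speed $P^{-1}(1)$.

**Theorem 1.** *If all jobs arrive at time $0$ and $\mathsf J\ge K$, then*
$$C^A\le2C^{\mathsf{OPT}}+4Kw_{\max}\psi(\mathsf J/K).$$
*If all jobs arrive at time $0$ and Assumption 1 holds, the ratio is at most $2+o(1)$.*

*Proof.* Number the jobs so that their sizes satisfy $w_1\ge\dots\ge w_{\mathsf J}$ and the algorithm starts them in reverse order. Let $B=\sum_iw_i\psi(i/K)$; a single server version of this sum appears in [6, Lemma 5].

While the remaining work of $\mathsf{OPT}$ falls from $w_1+\dots+w_i$ to $w_1+\dots+w_{i-1}$, at least $i$ jobs are outstanding. Hence (2) gives $C^{\mathsf{OPT}}\ge B$.

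While $n\ge K$, the algorithm pays $2\psi(n/K)$ per unit of work. It preempts no job, so the waiting jobs are $1,\dots,n-K$, and job $i$ runs only when $n\le\min\{i+K,\mathsf J\}$. This phase therefore costs at most
$$2B+2w_{\max}\sum_{i=1}^{\mathsf J}\Bigl[\psi\Bigl(\frac{\min\{i+K,\mathsf J\}}K\Bigr)-\psi\Bigl(\frac iK\Bigr)\Bigr]\le2B+2Kw_{\max}\psi(\mathsf J/K).$$
The phase with $n<K$ lasts at most $w_{\max}/P^{-1}(1)=w_{\max}\psi(1)$ and costs at most $2K$ per unit time. This proves the inequality.

Assumption 1 eventually forces $\mathsf J\ge K$, because $\mathsf J<K$ gives $Kw_{\max}\psi(\mathsf J/K)\ge V/P^{-1}(1)$. The additive term and $Kw_{\max}$ are then $o(V)$, whereas $B\ge\psi(1)(V-Kw_{\max})$. ∎

*Discussion:* The constant in [1, Theorem 5] is at least $2P(2-1/K)$. This is at least $2$, since the hypothesis $P(xy)\le P(x)P(y)$ made there forces $P(1)\ge1$.

## IV. Task Based Flow Time

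Arrivals are now arbitrary. We assume that the input has a reduce task, and let $\beta\ge1$ be $W$ divided by the smallest size of a reduce task. Call a time *heavy* if the algorithm has at least $K$ free tasks, and *light* otherwise.

**Algorithm [1].** At a heavy time, run the $K$ shortest free tasks, each with power $(n+1)/K$. At a light time, run all free tasks. A free reduce task then gets power $1$. A map task whose job has $b$ outstanding map tasks and $r$ reduce tasks gets power $(r+b+2)/b$.

**Theorem 2.** *For $P(s)=s^\alpha$ with $\alpha>1$, and for every input,*
$$C^A\le2\beta\,C^{\mathsf{OPT}}+(4\alpha+1)V+8\alpha\beta(K-1)\mathsf JW(r_{\max}+3)^\gamma.\tag{4}$$
*Under Assumption 2 the ratio is at most $(2+o(1))\beta$, and at most $2\beta+o(1)$ if $K=1$ or $\beta$ is bounded. In particular, (1) holds under Assumption 2.*

We compare the algorithm with the *pooled schedule*. This is a single server that runs SRPT at speed $\tilde S(t)$ and ignores the precedence constraints. Appendix A proves the following classical fact.

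**Lemma 1 (Schrage [12]).** *At every time $t$, the pooled schedule has at most $\tilde n(t)$ outstanding tasks.*

The next lemma contains the whole potential argument. Consider two schedules that complete the same finite set of items, each item having an arrival time and a size. In the first schedule, let $x_j(t)$ be the remaining size of item $j$, and let $R(t)$ be a set of outstanding items that changes finitely often. Define

- $N(t)=\sum_{j\text{ outstanding}}\max\{1,x_j(t)\}$, the weighted count;
- $S(t)$, the total speed given to $R(t)$;
- $L(t)$, the number of outstanding items that are in $R(t)$, or are strictly shorter than both $1$ and some member of $R(t)$.

A superscript $o$ marks the same quantities for the second schedule, and $D=N-N^o$.

**Lemma 2.** *If the second schedule works only on $R^o(t)$, then for every continuous nondecreasing $g:\mathbb R\to[0,\infty)$,*
$$\int g(D-L)\,S\,dt\ \le\ \int g(D+L^o)\,S^o\,dt.$$

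*Proof.* For $0\le q<1$, let $h(x,q)=\max\{1,x\}\,\mathbf 1_{\{q<x\}}$. This is nondecreasing in $x$, and $\int_0^1h(x,q)\,dq=x$. Let an item have its full size in both schedules before it arrives. With $f(y)=\int_0^yg$, define
$$d(t,q)=\sum_j\bigl[h(x_j(t),q)-h(x^o_j(t),q)\bigr],\qquad\Phi(t)=\int_0^1f(d(t,q))\,dq.$$
Since $d$ is bounded and $\int_0^1|h(x,q)-h(x',q)|\,dq=|x-x'|$, the potential $\Phi$ is absolutely continuous. It is zero at the start and at the end.

Let $u(q)$ and $u^o(q)$ count the outstanding items of remaining size at most $q$ in the two schedules. These items have weight $1$, so
$$d(q)=D-u(q)+u^o(q).\tag{5}$$

Take an interval $[t,t']$ with no arrival, no completion, and no change of $R$ or $R^o$. The work on $R$ lowers $d(q)$ by some $a(q)\ge0$, and the work on $R^o$ raises it by some $a^o(q)\ge0$, where
$$\int_0^1a\,dq=\int_t^{t'}S,\qquad\int_0^1a^o\,dq=\int_t^{t'}S^o.$$
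Let $d'=d(t,\cdot)-a+a^o$ and $D'$ describe the state reached by doing only this work. Any other work can only lower $\Phi$. By convexity of $f$,
$$\Phi(t')-\Phi(t)\le\int_0^1g(d'(q))\,\bigl(a^o(q)-a(q)\bigr)\,dq.$$

If $a(q)>0$, some member of $R$ was longer than $q$ at time $t$. So every outstanding item of size at most $q$ in the new state is counted by $L(t)$, and (5) gives $d'(q)\ge D'-L(t)$. In the same way, $a^o(q)>0$ implies $d'(q)\le D'+L^o(t)$.

Substitute these bounds, divide by $t'-t$, and let $t'\downarrow t$, so that $D'\to D(t)$. For almost every $t$ we obtain
$$d\Phi/dt\le g(D+L^o)S^o-g(D-L)S.$$
Integration proves the lemma. ∎

*Proof of Theorem 2.* Multiplying all sizes and arrival times by a constant multiplies both sides of (4) by that constant. So let the smallest reduce task have size $1$. All weights then lie in $[1,\beta]$.

**Step 1: the comparison.** Apply Lemma 2 to the algorithm and the pooled schedule, with $R$ and $R^o$ the sets of tasks they run. A task that the algorithm leaves waiting is either caged, and so of size at least $1$, or free and no shorter than any running task. Hence $L\le K$, and clearly $L^o\le1\le K$.

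Choose $g(y)=\alpha(y^+/K)^\gamma$, where $y^+=\max\{y,0\}$. Since $z\mapsto z^\gamma$ is subadditive, $g(y+K)\le g(y)+\alpha$ for all $y$. Each schedule does $V$ units of work, so Lemma 2 gives
$$\int g(D)(S-\tilde S)\,dt\le2\alpha V.\tag{6}$$

To bound the integrand from below we use
$$n-\beta\tilde n\le D\le\beta n,\qquad g(y)\tilde S\le(\alpha-1)y+\tilde P\quad(y\ge0).\tag{7}$$
The bounds on $D$ follow from the range of the weights and Lemma 1. The last inequality is (3) with $x=y/K$, summed over the servers.

At a heavy time, put $y=n+1$ and $\theta=D^+/y\le\beta$. The speed rule gives $g(y)S=\alpha y$. Also $g(D)=\theta^\gamma g(y)$ and $\min\{\theta,1\}\le\theta^\gamma\le\beta$. Hence
$$g(D)(S-\tilde S)\ge\theta^\gamma(y-\tilde P)\ge\min\{D,y\}-\beta\tilde P\ge n-\beta(\tilde n+\tilde P).$$
At a light time, $g(D)\le\beta g(n)$ gives
$$g(D)(S-\tilde S)\ge-\beta(\alpha-1)n-\beta\tilde P.$$

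Let $\Lambda$ be the cost of the algorithm over all light times. Inserting the last two bounds in (6) yields
$$\int_{\rm heavy}n\,dt\le\beta C^{\mathsf{OPT}}+2\alpha V+\beta(\alpha-1)\Lambda.$$
The cost rate at a heavy time is $2n+1\le2n+S$. Therefore
$$C^A\le2\int_{\rm heavy}n\,dt+V+\Lambda\le2\beta C^{\mathsf{OPT}}+(4\alpha+1)V+2\alpha\beta\Lambda.\tag{8}$$

**Step 2: light times.** At a light time, the power spent on a job is at least its number of outstanding tasks. So $\Lambda$ is at most twice the energy used at light times. Each running task has power at most $r_{\max}+3$, so a unit of work takes energy at most $(r_{\max}+3)^\gamma$.

A map or reduce stage of a job runs at a light time only after it is down to at most $K-1$ tasks. Each job thus receives at most $2(K-1)W$ work at light times. Hence
$$\Lambda\le4(K-1)\mathsf JW(r_{\max}+3)^\gamma,$$
and (8) gives (4).

**Step 3: the additive terms.** Let $\lambda>0$. Under $\mathsf{OPT}$, a job receives at most $\lambda KW$ work while it has at most $\lambda K$ outstanding tasks. All other work is done while $\tilde n>\lambda K$, and by (2) it costs at least $\lambda^\gamma$ per unit. Thus
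$$V\le\lambda\mathsf JKW+\lambda^{-\gamma}C^{\mathsf{OPT}}.\tag{9}$$
Taking $\lambda=1/(2\varepsilon)$ gives $V\le2(2\varepsilon)^\gamma C^{\mathsf{OPT}}$. The last term of (4) is $O(\beta\varepsilon V)$, so
$$C^A/C^{\mathsf{OPT}}\le2\beta+O(\varepsilon^\gamma)+O(\beta\varepsilon^{1+\gamma}).$$
The constants depend only on $\alpha$, and the last term is absent for $K=1$. This gives the asymptotic bounds, and (1) follows at once for $K=1$. For $K\ge2$ the ratio is eventually at most $3\beta\le(2-1/K)^\alpha\,2\beta$, so (1) holds as well. ∎

*Discussion:* Taking $\lambda^\gamma=3$ in (9) shows that every input satisfies
$$C^A\le(2\beta+2\alpha)C^{\mathsf{OPT}}+O(\beta\mathsf JKWr_{\max}^\gamma).$$
As in [1], the bounds of this section hold even if $\mathsf{OPT}$ may ignore the precedence constraints.

## V. Task Based Flow Time without Dependence on $\beta$

Following [1, Section V], let every job have the same number $r\ge1$ of reduce tasks. In [1] this is arranged by padding jobs with reduce tasks of size zero. We allow such tasks here, and they depart when their job's map tasks finish. Padding changes the cost, however, and we claim nothing about the cost of an unpadded input with unequal numbers of reduce tasks.

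### A. Single Server Case

Let $m$ count the outstanding map tasks, $J$ the jobs that have one, and $r_f$ the free reduce tasks. Thus $n=m+rJ+r_f$.

**Algorithm [1].** The server runs the following tasks together, when they exist, and their speeds add:

- the shortest map task, at speed $(m+1)^{1/\alpha}$;
- the shortest map task of the job with the least remaining map work, at speed $(rJ+1)^{1/\alpha}$;
- the shortest free reduce task, at speed $(r_f+1)^{1/\alpha}$.

Between consecutive arrivals or completions these choices change at most once, because after a change the first two rules select the same task.

**Theorem 3.** *Let $K=1$ and $P(s)=s^\alpha$ with $\alpha>1$, and let every job have $r$ reduce tasks. The competitive ratio is at most*
$$(1+3^{\alpha-1})(2\alpha-1)(\alpha+1)+3^\alpha.$$
*For $\alpha<2$ this is at most the bound $8+\frac4{2-\alpha}+3^\alpha$ of [1].*

*Proof.* Scale the input so that every job has total size at most $1$, which makes $N$ a plain count. We apply Lemma 2 once for each rule, with the following items, multiplier $\rho$, and number $c$ of caged items.

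| Rule | Items | $\rho$ | $c$ | $N-c$ |
|---|---|---|---|---|
| first | map tasks | $1$ | $0$ | $m$ |
| second | jobs, sized by their map work | $r$ | $0$ | $J$ |
| third | reduce tasks of positive size | $1$ | at most $rJ$ | $r_f$ |

Let $R$ consist of the item selected by the rule. Then $L\le c+1$ and $S^\alpha\ge\rho(N-c)$. The second schedule is $\mathsf{OPT}$ restricted to these items. We let $R^o$ contain all its outstanding items, so that $L^o=N^o$.

Take $g(y)=\alpha(\rho(y+1)^+)^\gamma$. Using (3), and the fact that $N^o\ge1$ whenever $S^o>0$, we get
$$g(D-L)S\ge\alpha\rho(N-c-N^o),\qquad g(D+L^o)S^o\le(\alpha-1)\rho(N+N^o)+P(S^o).$$
Lemma 2 now gives
$$\int\rho(N-c)\le(2\alpha-1)\int\bigl(\rho N^o+P(S^o)\bigr)+(\alpha-1)\int\rho c.$$

Let $F_m,F_r$ be the total flow times of the map and reduce tasks under $\mathsf{OPT}$. Let $E_m,E_r$ be the corresponding values of $\int P(S^o)$. These four numbers sum to at most $C^{\mathsf{OPT}}$. Since $\mathsf{OPT}$ obeys the precedence constraints, $\int rN^o\le F_r$ for the second rule. Adding the three inequalities with coefficients $1,\alpha,1$ gives
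$$\int n\le(2\alpha-1)\bigl[(F_m+E_m)+\alpha(F_r+E_m)+(F_r+E_r)\bigr]\le(2\alpha-1)(\alpha+1)C^{\mathsf{OPT}}.$$

By convexity, the power is at most $3^{\alpha-1}(n+3)$ while the server is busy. The speed is then at least $1$, so the busy time is at most $V$, and $V\le C^{\mathsf{OPT}}$ by (2). The stated ratio follows. Appendix B compares the two constants. ∎

### B. Multiple Server Case

The bound $8+\frac4{2-\alpha}+3^\alpha$ is also stated in [1, Section V-B] for a $K$-server version of this algorithm. It fails for large $K$, because the second rule still serves only one map task per job.

Take $K\ge2$ and a single job with $K$ map tasks of size $1$ and $r$ reduce tasks of size $r^{-2}$. The first rule supplies total speed at most $2K$, and the second at most $r^{1/\alpha}$. This holds both for the printed speed formulas and with their minima replaced by maxima. The reduce tasks therefore wait for time at least $K/(r^{1/\alpha}+2K)$, and $C^A\ge(1-o(1))Kr^\gamma$ as $r\to\infty$.

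Another schedule runs all map tasks in parallel at speed $(r/K)^{1/\alpha}$, and then runs the reduce tasks one at a time at speed $1$. It costs $(2+o(1))K^{1/\alpha}r^\gamma$. The competitive ratio is thus at least $K^\gamma/2$.

## VI. Conclusions

Once long tasks are counted by weight, the precedence constraints need no potential function of their own. A single comparison with a pooled server gives the ratio $(2+o(1))\beta$ for the online algorithm of [1], for power $s^\alpha$ and under the many tasks scaling. We have not determined whether the linear dependence on $\beta$ is tight.

## References

[1] R. Vaze and J. Nair, "Speed scaling on parallel servers with MapReduce type precedence constraints," arXiv:2105.08967, 2021. All statements and numbering refer to this version.

[2] J. Dean and S. Ghemawat, "MapReduce: simplified data processing on large clusters," *Commun. ACM*, vol. 51, no. 1, 2008.

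[3] S. Albers and H. Fujiwara, "Energy-efficient algorithms for flow time minimization," *ACM Trans. Algorithms*, vol. 3, no. 4, 2007.

[4] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with an arbitrary power function," *ACM Trans. Algorithms*, vol. 9, no. 2, 2013. Preliminary version in SODA 2009.

[5] L. L. H. Andrew, A. Wierman, and A. Tang, "Optimal speed scaling under arbitrary power functions," *SIGMETRICS Perform. Eval. Rev.*, vol. 37, no. 2, 2009.

[6] R. Vaze and J. Nair, "Multiple server SRPT with speed scaling is competitive," arXiv:1907.09049, 2019.

[7] K. Pruhs, R. van Stee, and P. Uthaisombut, "Speed scaling of tasks with precedence constraints," *Theory Comput. Syst.*, vol. 43, 2008.

[8] E. Bampis, V. Chau, D. Letsios, G. Lucarelli, I. Milis, and G. Zois, "Energy efficient scheduling of MapReduce jobs," arXiv:1402.2810, 2014.

[9] C. A. Phillips, C. Stein, E. Torng, and J. Wein, "Optimal time-critical scheduling via resource augmentation," in *Proc. STOC*, 1997.

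[10] I. Grosof, Z. Scully, and M. Harchol-Balter, "SRPT for multiserver systems," arXiv:1805.07686, 2018.

[11] S. Leonardi and D. Raz, "Approximating total flow time on parallel machines," *J. Comput. Syst. Sci.*, vol. 73, no. 6, 2007.

[12] L. Schrage, "A proof of the optimality of the shortest remaining processing time discipline," *Oper. Res.*, vol. 16, no. 3, 1968.

## Appendix A. Proof of Lemma 1

For $k\ge0$, let $U_k$ be the total remaining size of the outstanding tasks other than the $k$ largest, and put $U_{-1}=\infty$. We claim that $U_k$ is never larger in the pooled schedule than under $\mathsf{OPT}$.

Between arrivals, the pooled $U_k$ falls at rate $\tilde S$ until it reaches zero, while that of $\mathsf{OPT}$ falls at rate at most $\tilde S$. The arrival of a task of size $p$ replaces $U_k$ by $\min\{U_k+p,\,U_{k-1}\}$ in both schedules. Both kinds of change preserve the claim for all $k$.

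For $k=\tilde n(t)$, $\mathsf{OPT}$ has $U_k=0$. So does the pooled schedule, which therefore has at most $k$ outstanding tasks. ∎

## Appendix B. The Constants in Theorem 3

Let $\varphi(\alpha)=(1+3^{\alpha-1})(2\alpha-1)(\alpha+1)$. It is convex on $[1,2]$, being a product of positive, increasing, convex functions. Also
$$\varphi(1)=4,\qquad\varphi(3/2)<14,\qquad\varphi(7/4)<23,\qquad\varphi(2)=36.$$
Checking endpoints shows that $\varphi$ lies below $16\alpha-8$ on $[1,3/2]$, below $36\alpha-40$ on $[3/2,7/4]$, and below $64\alpha-88$ on $[7/4,2]$. These lines are the tangents to the convex function $8+4/(2-\alpha)$ at $3/2$, $5/3$ and $7/4$. Hence $\varphi(\alpha)\le8+4/(2-\alpha)$ for $1<\alpha<2$. ∎
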